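# Near-Optimal Leader Selection in Time-Varying Multi-Agent Systems with a Constant Number of Replacements per Link Change

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a leader-follower system with noisy links, the error of the followers depends on which agents lead, and a good choice can become poor when the topology changes. We ask how many leaders must be replaced when one link fails, appears, or changes its noise level. For connected undirected networks in which each change is observed before the leaders are revised, we show that a constant number suffices. A deterministic polynomial-time algorithm maintains exactly $k$ leaders, keeps the total error variance within a constant factor of the optimum for the current topology, and replaces $O(1)$ leaders per link change in the worst case. The constants are large, but they are independent of $k$, the network size, and the noise levels. We also show that the factor cannot be made arbitrarily close to one: staying within $1+10^{-4}$ of optimal can force $\Omega(k)$ replacements after a single link change.**

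## I. Introduction

In sensor localization and formation control, a few leader agents know their states, and the followers estimate theirs from noisy relative measurements. The error variance of a follower is its effective resistance to the leaders [2]. Clark and Poovendran [1] proved that the total error $R(S)$ is supermodular in the leader set $S$, and gave selection algorithms for static and time-varying networks.

For time-varying networks, [1] either fixes one leader set for all topologies or redraws the whole set in every interval. A fixed set can be arbitrarily far from optimal for the topology that actually occurs. Redrawing may transfer all $k$ leader roles, each of which can require activating a positioning device or a remote control link. This raises the question of how many transfers are needed to remain near-optimal at all times.

For a fixed topology, minimizing $R(S)$ is NP-hard [3], and swap heuristics were proposed in [4]. The greedy bound of [1] contains an additive term. Multiplicative bounds follow from column subset selection [5], [6], at the price of extra leaders or a factor that grows with $k$. These results do not control how the solution moves with the graph, and we know of no published bound below the trivial $k$ replacements per link change.

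The number of changes to a solution, or *recourse*, has been studied in clustering since [7]. For metric $k$-median under point insertions and deletions, a constant factor can be maintained with recourse $O(\log^2\Delta)$ amortized [9] and $O(\log^3\Delta)$ in the worst case [10], where $\Delta$ is the aspect ratio. Constant worst-case recourse is known for $k$-center [11], and recourse for subspaces is studied in [12]. The clustering results do not cover our problem. The resistance to a set can be $k$ times smaller than the resistance to its nearest element, and one link can change every pairwise resistance.

Our contributions are the following.

- For connected undirected networks, we maintain exactly $k$ leaders with error $O(1)$ times optimal, using $O(1)$ replacements after each observed link change (Theorem 2). This holds at every step and against an adaptive adversary.
- We extend the result to simultaneous changes of $D$ links, with $O(D)$ replacements. Given a lower bound on the positive link weights, we also treat networks that split into at most $k$ components (Corollary 1).
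- We show that the order $D$ is optimal for $D\le k$, and that the factor $1+10^{-4}$ can require $\Omega(k)$ replacements for one link (Theorem 3).

The difficulty is that a single link can lower the optimal error by an arbitrary factor. Placement errors that were negligible then dominate, and there is no time to correct them all. The algorithm must therefore correct them in advance, at all scales, while spending only a constant number of moves per change.

Several ideas are adapted from earlier work. Correcting positions in advance follows the robust centers of [8], and Lemma 2 plays the role of the stability lemma of [9]. Averaging swap inequalities is standard in local search [13]. The scheduling problem resembles the cup game of [14].

Section II gives background. Section III bounds the error in a static network. Section IV presents and analyzes the algorithm. Section V gives lower bounds, and Section VI concludes.

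**TABLE I. Notation**

| Notation | Definition |
|---|---|
| $R(S)$, $R^*$ | Total error, and its minimum over sets of $k$ leaders |
| $r_v$ | Error variance of node $v$ |
| $h_s(u)$ | Probability that $s$ is the first leader reached from $u$ |
| $b_s$ | Share of $R(S)$ assigned to leader $s$ |
| $\ell_s$, $g_v$ | Loss from removing $s$, gain from adding $v$ |
| $\delta$ | Largest gain from one swap |
| $T$, $\zeta$ | Spectral lower bound on $R^*$, spectral price of a leader |

## II. Background and Preliminaries

### A. System model

The network has a set $V$ of $n$ nodes. Link $(u,v)$ has conductance $c_{uv}=c_{vu}$, the reciprocal of its noise variance. Absent links have conductance $0$. Networks are connected unless stated otherwise. Let $L$ be the Laplacian, and let $\mathcal E(f)=f^TLf$.

For a nonempty leader set $S$, let $K=K_S$ be the inverse of the follower block of $L$, padded with zeros. The error variance of node $v$ is $r_v=K_{vv}$, and $R(S)=\operatorname{tr}K$. We assume $2\le k<n$, since the other budgets are trivial.

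An *update* changes one conductance to an arbitrary nonnegative value. The algorithm observes the update and then passes from $S$ to a new set $S'$ of size $k$, making $|S'\setminus S|$ *replacements*. This differs from the online model of [1], in which leaders are drawn before the topology is revealed.

Vector norms are Euclidean, and products of vectors are entrywise. All constants in $O(\cdot)$ are absolute.

### B. Random walks and swaps

Let $|S|\ge2$, and consider the random walk with transition probabilities proportional to the conductances. Let $h_s(u)$ be the probability that $s$ is the first leader reached from $u$. For a follower $v$, let $p_v(u)=K_{uv}/r_v$, the probability of reaching $v$ before $S$. Define

$$\omega_s=\mathcal E(h_s),\quad M_s=\|h_s\|^2,\quad \ell_s=\frac{M_s}{\omega_s},\quad g_v=r_v\|p_v\|^2,\quad b_s=\sum_v h_s(v)r_v .$$

Then $\sum_s b_s=R(S)$. Block inversion gives

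$$K_{S-s}=K+h_sh_s^T/\omega_s,\qquad K_{S+v}=K-r_vp_vp_v^T. \tag{1}$$

Thus removing $s$ costs $\ell_s$, and adding $v$ gains $g_v$. We have $\mathcal E(p_v)=1/r_v$. If $F$ vanishes on $S$, then $F^TLh_s=0$ and $F(u)^2\le r_u\mathcal E(F)$.

Let $\pi_{sv}(u)=p_v(u)h_s(v)\le h_s(u)$. This is the probability that the walk from $u$ visits $v$ and then ends at $s$. Define

$$\Gamma_{sv}=\frac{\langle\pi_{sv},h_s\rangle}{M_s}\in[0,1],\qquad d_s(\gamma)=\max\{M_sr_v:\ v\notin S,\ \Gamma_{sv}\ge\gamma\},$$

with $\max\emptyset=0$. Informally, $\Gamma_{sv}$ is the fraction of the traffic to $s$ that $v$ intercepts. When one leader is under discussion, we drop the subscript $s$. Products containing $r_v$ are zero for $v\in S$.

*Lemma 1:* Let $s\in S$, $v\notin S$ and $\bar r_v=r_v+h(v)^2/\omega$. Then:

(a) $h(v)(1-h(v))\le\omega r_v$, and hence $\sum_u h(u)^2(1-h(u))\le\omega b$.

(b) $h(v)g_v\le b$ and $Mr_v\Gamma_v^2\le h(v)b$.

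(c) $R(S-s+v)-R(S)=(r_v/\bar r_v)\,[\ell(1-2\Gamma_v)-g_v]\le\ell-g_v$.

*Proof:* Column $v$ of $K_{S-s}$ is $y=r_vp_v+h(v)h/\omega$, and $y/\bar r_v$ is a vector of hitting probabilities. The inequality $y(s)\le\bar r_v$ is (a).

For (b), $h(v)g_v=\sum_uK_{uv}\pi_v(u)\le\sum_ur_uh(u)$. Also $M\Gamma_v^2\le\|\pi_v\|^2=h(v)^2g_v/r_v$.

For (c), the change in $R$ is $\ell-\|y\|^2/\bar r_v$, where $\|y\|^2=r_vg_v+2\ell r_v\Gamma_v+\ell h(v)^2/\omega$. The final inequality follows from $\bar r_v\ge r_v$ and $y/\bar r_v\ge p_v$. ■

We write $\delta$ for the largest decrease of $R$ obtainable by one swap, with $\delta=0$ if no swap decreases $R$.

### C. Spectral quantities

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $T_j=\sum_{i>j}1/\lambda_i$. Cauchy interlacing gives $R(S)\ge T_{|S|}$. Define

$$T=T_k,\qquad \zeta=\min_{1\le j<k}\frac{T_{k-j}}{j},\qquad J=\frac T\zeta .$$

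*Lemma 2:* Let tildes denote values before an update. Then $\tilde T\le T_{k-1}\le T+\zeta$ and $\tilde J\le J+1$.

*Proof:* An update has rank one, so $\tilde T_{i+1}\le T_i$ and $T_{i+1}\le\tilde T_i$ for $i\ge1$. Since $T_{k-j}\ge j/\lambda_k$, we have $1/\lambda_k\le\zeta$. This proves the first claim.

Write $\tilde J=j\tilde T_k/\tilde T_{k-j}$. If the conductance increases, then

$$J\ge j(\tilde T_k-1/\tilde\lambda_{k+1})/\tilde T_{k-j}\ge\tilde J-1 .$$

If it decreases and $j\ge2$, then

$$J\ge(j-1)T_k/T_{k-j+1}\ge(j-1)\tilde T_k/\tilde T_{k-j}\ge\tilde J-1 .$$

If $j=1$, then $\tilde J\le1$. ■

## III. Problem Formulation – Static Network

This section shows that a poor leader set either admits a swap that gains a constant times $\zeta$, or has leaders whose defects account for its error. We first divide the spectral bound among the leaders.

### A. Dividing the spectrum

Fix $j\ge1$. Let $P$ project onto the first $j$ eigenvectors of $L$, and let $Q=I-P$. Put $x_v=P_{vv}$ and $\tau_v=(QL^+Q)_{vv}$. By Cauchy–Schwarz, every vector $F$ satisfies

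$$|(PF)(v)|\le\sqrt{x_v}\,\|F\|,\qquad |(QF)(v)|\le\sqrt{\tau_v\mathcal E(F)} . \tag{2}$$

The *core* of $s$ is $A_s=\{v:h_s(v)>1/2\}$. Let $f_s=(2h_s-1)_+$, and define

$$a_s=\sum_{v\in A_s}r_v,\qquad \mu_s=\sum_vh_s(v)x_v,\qquad q_s=\frac{\|Qf_s\|^2}{\omega_s},\qquad \theta_s=q_s+\sum_vh_s(v)\tau_v .$$

The cores are disjoint, so each link meets at most two of them. Also $\mathcal E(f_s)\le4\omega_s$. Hence the matrix $\Phi$ with columns $f_s/\sqrt{\omega_s}$ satisfies $\Phi^TL\Phi\preceq8I$. Since $Q\Phi=Q(L^+)^{1/2}L^{1/2}\Phi$, we obtain

$$\sum_sq_s\le8T_j,\qquad\sum_s\theta_s\le9T_j,\qquad\sum_s\mu_s=j . \tag{3}$$

Each leader also satisfies

$$\|f\|^2\ge M-3\omega b,\qquad 1-\sum_vf(v)x_v\le\frac{\omega(2a+q)}{\|f\|^2}. \tag{4}$$

The first inequality follows from $h^2-f^2\le3h^2(1-h)$ and Lemma 1(a). For the second, note that

$$\|Pf\|^2\le\Big(\sum_v f(v)\sqrt{x_v}\Big)^2\le\sum_v f(v)\sum_v f(v)x_v .$$

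Thus its left side is at most $(\sum f(1-f)+\|Qf\|^2)/\sum f$. Now use $f(1-f)\le2h(1-h)$ on $A$, Lemma 1(a), and $\sum f\ge\|f\|^2$.

### B. The cost of removing a leader

*Lemma 3:* (a) If $|S|>j\ge1$, then $\min_s\ell_s\le(7R(S)+8T_j)/(|S|-j)$.

(b) If $|S|=k$, then at most $4R(S)/\zeta$ leaders have $\ell_s<\zeta/4$.

*Proof:* (a) If $\mu_s<1$, then (4), $f\le h$ and $a\le2b$ give $(1-\mu_s)\ell_s\le7b_s+q_s$. Hence $(1-\mu_s)\min_{s'}\ell_{s'}\le7b_s+q_s$ for every $s$. Sum over $s$ and use (3).

(b) We select a diagonally dominant block, a device used in Laplacian solvers [15]. The Schur complement of $L$ onto $S$ is a Laplacian with degrees $\omega_s>0$. In a maximum cut of this graph, every leader sends at least half its degree across the cut. One side contains a set $U$ of at least half the leaders with $\ell_s<\zeta/4$. We have $|U|<k$, and may assume $U\ne\emptyset$.

The $U\times U$ block $B$ of the Schur complement satisfies $B\succeq\frac12\operatorname{diag}(\omega_s)$. With $H=[h_s]_{s\in U}$, block inversion gives $K_{S\setminus U}=K+HB^{-1}H^T$. Therefore

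$$|U|\zeta\le T_{k-|U|}\le R(S\setminus U)\le R(S)+2\sum_{s\in U}\ell_s\le R(S)+|U|\zeta/2 ,$$

so $|U|\le2R(S)/\zeta$. ■

### C. A bound on the total error

For a constant $\eta_0>0$, define the *defect* of a leader by

$$\Delta_s=\begin{cases}\min\{d_s(0.9),\delta\}&\text{if } b_s\le\eta_0\ell_s,\\ \delta&\text{otherwise.}\end{cases}$$

*Lemma 4:* There are absolute constants $\eta_0,c\in(0,1/2]$ with the following property. Let $j=|S|=k$, and suppose that $g_v\le z$ for all followers $v$. Then every leader satisfies $z\mu_s\ge b_s/2-\theta_s$. If $\ell_s\ge z/2$, then

$$z(\mu_s-1)\ge c\,b_s-O(\theta_s+\Delta_s). \tag{5}$$

The appendix contains the proof.

*Theorem 1:* There are absolute constants $\epsilon_0>0$ and $C_0\ge1$ such that, whenever $|S|=k$ and $\delta\le\epsilon_0\zeta$,

$$R(S)\le C_0\Big(T+\sum_{s\in S}\Delta_s\Big).$$

*Proof:* Let $\epsilon_0=c/16$ and $z=2\max\{\min_s\ell_s,\ \epsilon_0\zeta\}$. By Lemma 1(c), $g_v\le\min_s\ell_s+\delta\le z$.

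Leaders with $\ell_s<z/2$ exist only if $z=2\epsilon_0\zeta$. By Lemma 3(b), there are at most $4R(S)/\zeta$ of them. By the first part of Lemma 4, they satisfy (5) with an extra term $-z$ on the right. Summing over all leaders and using (3) gives

$$0\ge cR(S)-O\Big(T+\sum_s\Delta_s\Big)-8\epsilon_0R(S),$$

which proves the theorem. ■

## IV. Problem Formulation – Time-Varying Network

### A. Update algorithm

Let $\eta\le\eta_0$ be a small constant, fixed below.

*Definition 1:* A leader $s$ is *tight* if $b_s\le\eta\ell_s$, and *loose* otherwise. It is *misplaced* if it is tight and $d_s(0.7)>0$. Its *priority* is then $d_s(0.7)$. To *recenter* $s$ is to move it to a node $s'\in A_s$ that minimizes $R(S-s+s')$.

A loose leader with $\ell_s\ge\zeta/4$ has $b_s>\eta\zeta/4$. Together with Lemma 3(b), this shows that for $|S|=k$,

$$\#\{\text{loose leaders}\}\le\frac{8R(S)}{\eta\zeta}. \tag{6}$$

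```
UPDATE_LEADERS
Input:  leader set S, new conductance for link (u,v)
Output: new leader set S
1  S ← S ∪ {u,v}; then change the conductance of (u,v)
2  while |S| > k: remove a leader s with smallest ℓ_s
3  for i = 1,...,N
4      if i > 1 and δ > 0: make a swap that decreases R by δ
5      repeat m times
6          if some leader is misplaced:
               recenter one of highest priority
7  return S
```
*Fig. 1. Processing one update. Intermediate sets are internal to the computation.*

The algorithm starts from the complete graph with unit conductances and any $k$ leaders. There $R=(1+1/k)T$. No swap improves $R$, so by Lemma 1(c) no leader is misplaced. The algorithm reaches the true initial topology through at most $n^2$ simulated updates, first setting the conductances of the true links and then deleting the others.

*Theorem 2:* There are absolute constants $\eta,m,N,C_1$ with the following property. For every $2\le k<n$ and every sequence of updates that keeps the network connected, the algorithm of Fig. 1 maintains a set $S$ of exactly $k$ leaders with

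$$R(S)\le C_1T\le C_1R^*$$

for the current topology. Each update takes a polynomial number of arithmetic operations and makes at most $2+N(m+1)$ replacements.

The constants are chosen in the following order.

1. Set $w=10^{-2}$, $\xi=10^{-4}$, $C_1=4C_0$ and $C_2=63C_1+72$.
2. Choose an integer $\kappa>8$ with $(4/\xi)\sum_{i\ge1}(8/\kappa)^i\le1/(2C_0)$.
3. Choose $\eta\le\min\{\eta_0,10^{-5}/\kappa\}$ small enough for Lemmas 6 and 7.
4. Set $m=\lceil8(C_1+C_2)/\eta^2\rceil$, $\epsilon_1=\min\{\epsilon_0,\eta/(256C_0C_1)\}$ and $N=\lceil C_2/\epsilon_1\rceil+1$.

### B. The effect of one move

*Lemma 5:* If $R\le C_1\tilde T$ before an update, then $R\le C_1T+C_2\zeta$ throughout its processing.

*Proof:* Adding leaders does not increase $R$, and a link between two leaders does not affect $K$. By Lemma 2, $R\le C_1T_{k-1}\le C_1(T+\zeta)$ after line 1.

Choose $j$ with $T_{k-j}=j\zeta$, so that $R\le C_1j\zeta$. Apply Lemma 3(a) with index $k-j$. The first removal costs at most $(7C_1+8)\zeta$, after which $R\le(8C_1+8)j\zeta$. The second costs at most $(56C_1+64)\zeta$.

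These two costs sum to $C_2\zeta$, and the remaining term $C_1\zeta$ can be absorbed as follows. Put $y=1/\lambda_k\le\zeta$, so that $R\le C_1T+C_1y$ after line 1. Since $T_{k-1}\le j\zeta-(j-1)y$ and the denominator in Lemma 3(a) is at least $j+1$, the first removal actually costs at most

$$8\zeta+7C_1\frac{j\zeta-(j-1)y}{j+1}\le(7C_1+8)\zeta-7C_1\frac{j}{j+1}y\le(7C_1+8)\zeta-C_1y .$$

Hence $R\le C_1T+C_2\zeta$ after line 2. The remaining lines never increase $R$. ■

We next measure how much a move affects the other leaders. When a node $x$ enters or leaves the leader set, every other leader $s$ receives *disturbance* $h_s(x)$, computed for the set without $x$. These amounts sum to $1$. The leader at $x$ also receives disturbance $1$.

A recentering counts as adding $s'$ and then removing $s$. As an exception to the rule above, the moved leader keeps its identity and receives no disturbance from its own move.

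Call a leader *sharp* if $\|h-1_A\|\le2\sqrt\eta\,\|h\|$. Tight leaders are sharp, by Lemma 1(a) and the pointwise bound $(h-1_A)^2\le2h^2(1-h)$. The next two lemmas hold for all sufficiently small $\eta$, and are proved in the appendix.

*Lemma 6:* Suppose that, between two times, a leader stays at the same node and receives total disturbance at most $w$.

(a) $h$ changes by at most $w$ at every node. If $h(v)\ge0.4$ at either time, then $r_v$ changes by a factor of at most $1.1$.

(b) Suppose the leader is sharp at both times, and let $\gamma\in\{0.7,0.9\}$. Then $d(\gamma-0.1)$ at either time is at least half of $d(\gamma)$ at the other.

*Lemma 7:* Suppose that a misplaced leader of priority $t$ is recentered.

(a) The other leaders receive total disturbance at most $25\eta$.

(b) The moved leader is not misplaced as long as its subsequent disturbance is at most $w$.

(c) If it has $b\le\xi t$ at some time in that period, then it had $d(0.9)\ge t/4$ just before the move.

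### C. Bounding the backlog

Call lines 1–2, or an execution of line 4, a *major move*. Call an execution of line 6 a *slot*. A *stage* is a major move followed by $m$ slots.

The next lemma says that badly placed leaders can remain only if they are few, or if many more leaders carry a related amount of error.

*Lemma 8:* Suppose all earlier updates ended with $R\le C_1T$. Let $R^0$ be the value of $R$ just after the major move of a stage, and put $\Lambda=8C_1R^0/(\eta\zeta)$. At the end of that stage, let

$$\nu(t)=\#\{s\text{ tight}:d_s(0.9)\ge t\},\qquad Z(y)=\#\{s:b_s\ge y\}.$$

Then, for every $t>0$,

$$\nu(t)\le\lfloor2\Lambda\rfloor+4\sum_{i\ge1}\kappa^{-i}Z(\xi t/8^i).$$

*Proof:* Extend the execution into the past by idle slots in the initial state. *Window $W$* runs from the start of the $W$-th most recent slot to the present. It contains at most $W/m$ major moves, each causing total disturbance at most $8$. By Lemma 7(a), its total disturbance is at most $26\eta W$.

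Call a leader *calm* in a window if it receives disturbance at most $w$ there. A calm leader is present throughout the window. By Lemma 7(b), it is recentered at most once in the window and is not misplaced afterwards. A leader with disturbance $D>w$ is recentered at most $1+D/w\le2D/w$ times. Since $\eta\kappa\le10^{-5}$, we obtain:

(i) At most $0.1W/\kappa$ leaders are not calm in window $W$, and they account for at most $0.1W/\kappa$ of its recenterings.

We also have:

(ii) At every slot of window $W$, at most $\Lambda+0.1W/\kappa$ leaders are loose.

For $W\le m$, this follows from (6) and $R\le R^0$. For $W>m$, (6) and Lemmas 2 and 5 bound the number by $8(C_1(J+W/m)+C_2)/\eta$. This is at most $\Lambda+\eta W$, because $J\le R^0/\zeta$.

Fix $t$, and assume $\nu=\nu(t)>2\Lambda$, since otherwise there is nothing to prove. Put $W_i=\kappa^i\nu$ and $t_i=t/8^i$. Let $H_i$ be the statement that *every slot of window $W_i$ recenters a leader of priority at least $t_i$*.

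We first prove $H_1$. By (i), at least $0.9\nu$ of the leaders counted by $\nu$ are calm in window $W_1$. They are misplaced now, so they were not recentered in the window. By (ii), at each slot at least one of them is tight. By Lemma 6(b), its priority is then at least $t/2$. The algorithm serves the highest priority, so $H_1$ holds.

Next suppose that $H_i$ holds and $Z(\xi t_i)<W_i/4$. By (i), at least $0.9W_i$ recenterings in window $W_i$ involve leaders that are calm in window $W_{i+1}$. These leaders are distinct. At least $W_i/2$ of them now have $b<\xi t_i$. By Lemma 7(c), each of those had $d(0.9)\ge t_i/4$ just before its only move in window $W_{i+1}$.

At any slot of window $W_{i+1}$ that precedes window $W_i$, fewer than $W_i/2$ leaders are loose, by (ii). So one of these leaders is tight, and by Lemma 6(b) its priority is at least $t_i/8$. Thus $H_{i+1}$ holds.

For large $i$ the window contains an idle slot, and $H_i$ fails. Hence $Z(\xi t_i)\ge\kappa^i\nu/4$ for some $i\ge1$. ■

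### D. Performance guarantee

*Proof of Theorem 2:* The bounds on replacements and running time follow from Fig. 1. We prove $R\le C_1T$ by induction over updates.

Consider the end of a stage. Since $\int_0^\infty Z(y)\,dy=R$, Lemma 8 and the choice of $\kappa$ give

$$\sum_{s\text{ tight}}\Delta_s=\int_0^\delta\nu(t)\,dt\le\lfloor2\Lambda\rfloor\delta+\frac{R}{2C_0}.$$

By (6), at most $\lfloor2\Lambda\rfloor$ leaders are loose, and each has $\Delta_s\le\delta$. Theorem 1 therefore shows that

$$\delta>\epsilon_0\zeta\qquad\text{or}\qquad R\le2C_0T+4C_0\lfloor2\Lambda\rfloor\delta .$$

Suppose the stage ends with $R>C_1T=4C_0T$. We claim that

$$R-\delta\le R^0-\epsilon_1\zeta . \tag{7}$$

This is clear if $\delta>\epsilon_0\zeta$. Otherwise $R<8C_0\lfloor2\Lambda\rfloor\delta$. In particular $2\Lambda\ge1$, so $R^0\ge\eta\zeta/(16C_1)$. If $R<R^0/2$, then (7) follows. If $R\ge R^0/2$, then

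$$\delta\ge\frac{R^0}{32C_0\Lambda}=\frac{\eta\zeta}{256C_0C_1},$$

and (7) follows again.

The left side of (7) is the value of $R^0$ in the next stage. By Lemma 5, the first stage has $R^0\le C_1T+C_2\zeta$. Hence one of the $N$ stages ends with $R\le C_1T$, and $R$ does not increase afterwards. ■

### E. Switching topologies and link failures

*Corollary 1:* (a) If consecutive connected topologies differ in $D$ links, the bound $R\le C_1R^*$ can be maintained with $O(D)$ replacements.

(b) Suppose all positive conductances are at least a known $c_{\min}>0$, and allow disconnected topologies. With $O(1)$ replacements per update, one can maintain $R\le2C_1R^*$ whenever the network has at most $k$ components.

*Proof:* (a) Process the increases of conductance before the decreases, so that the network stays connected.

(b) Run the algorithm on the network $G_\epsilon$ obtained by adding conductance $\epsilon=c_{\min}/(2C_1n^3)$ to every pair. If $G$ has at most $k$ components, then $R^*(G)\le n^2/c_{\min}$. Hence

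$$R(S|G_\epsilon)\le C_1R^*(G)\le1/(2\epsilon n).$$

The follower block for $G_\epsilon$ is thus at least $2\epsilon nI$, while the added part is at most $\epsilon nI$. Therefore $R(S|G)\le2R(S|G_\epsilon)$. ■

## V. Lower Bounds

The following bounds apply even with unlimited computation and advance knowledge of all updates.

*Theorem 3:* (a) For every factor $\alpha\ge1$ and every $1\le D<k$, changing $2D$ links of a connected network can force $D-1$ replacements in order to keep $R\le\alpha R^*$.

(b) For every sufficiently large $k$, there is a sequence of updates on connected networks for which keeping $R\le(1+10^{-4})R^*$ forces at least $k/11$ replacements at some update.

*Proof:* (a) Take a star with $k-1$ weak links of conductance $1$ and $D$ strong links of conductance $2\alpha D$. Then $R^*\le1/(2\alpha)$, so every weakly attached leaf must lead. At most one other leaf leads. Now exchange the conductances of the strong links with those of $D$ weak links.

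(b) Put $q=k-1$. By [16], there is a 26-regular bipartite multigraph with sides $X,Y$ of size $q$ whose nontrivial adjacency eigenvalues have absolute value at most $10$. Use its multiplicities as conductances.

Add a node $o$, joined to every node of $Y$ with conductance $0.02$. The updates add such links from $o$ to $X$ one at a time, and then delete the links from $o$ to $Y$. The leader sets $X+o$ and $Y+o$ show that $R^*\le q/26$ throughout, and that $R^*\le q/26.02$ at the beginning and the end.

Let $F_X,F_Y$ be the followers in $X,Y$, so that $|F_X|+|F_Y|\ge q-1$. Let $e$ be the number of edges between them. Grounding $o$ cannot increase $R$. Keeping the terms of order zero and two in the nonnegative Neumann series for $K$ then gives

$$R(S)\ge\sum_{v\in F_X\cup F_Y}\frac1{L_{vv}}+\frac{2e}{26.02^3}. \tag{8}$$

Suppose $|F_X|,|F_Y|\ge0.45q$, and put $y=\sqrt{|F_X||F_Y|}$. The eigenvalue bound gives $e\ge26y^2/q-10y\ge0.76q$. By (8), $R(S)>1.001\,q/26$ for large $q$, which is not allowed. So at every time either $|F_X|<0.45q$ or $|F_X|>0.55q-1$.

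Initially, $|F_X|\ge0.45q$ would give $R(S)/R^*\ge1-1/q+0.45(0.02/26)>1+10^{-4}$ by (8). So the first alternative holds initially. By symmetry, the second holds at the end. Some update therefore increases $|F_X|$ by more than $0.1q-1\ge k/11$. ■

## VI. Conclusion

In a connected undirected network, a constant number of leader replacements per observed link change suffices to keep the total error within a constant factor of optimal. No extra leaders and no assumptions on the noise levels are needed. A factor arbitrarily close to one is impossible without replacing a constant fraction of the leaders at once.

The constants produced by the proof are far too large to guide an implementation, and we have not tried to optimize them. The best factor achievable with $O(1)$ replacements remains open, as does whether a single replacement per update suffices for some constant factor.

## Appendix

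This appendix proves Lemmas 4, 6 and 7. We first need a second-moment inequality suggested by Kac's formula [17].

*Lemma 9:* For a leader $s$, let $\rho=\omega^{-1}\sum_vh(v)^2(1-h(v))$. Then $2\sum_vh(v)r_v\Gamma_v\ge\rho^2/\ell$.

*Proof:* The claim is equivalent to $2\langle h^2,Kh\rangle\ge\omega\rho^2$. For $\epsilon>0$, put $\psi=1-h+\epsilon$, $\phi=K(h\psi)$ and $\chi=\phi^2/\psi$.

Fix a follower $v$, and let $t=\phi(v)/\psi(v)$. Then $\chi\ge2t\phi-t^2\psi$ everywhere, with equality at $v$. Since $L\psi=0$ and $L\phi=h\psi$ at $v$, we get $(L\chi)(v)\le2h(v)\phi(v)$.

If $F$ vanishes on $S$, the identity $h^TLF=0$ reads $\sum_uc_{su}F(u)=\sum_{v\notin S}h(v)(LF)(v)$. Applying it to $\phi$ and $\chi$ gives

$$\sum_uc_{su}\phi(u)\ge\omega\rho,\qquad\sum_uc_{su}\chi(u)\le2(1+\epsilon)\langle h^2,Kh\rangle .$$

Also $\sum_uc_{su}\psi(u)\to\omega$ as $\epsilon\to0$. Cauchy–Schwarz with $\phi=\sqrt{\psi\chi}$ completes the proof. ■

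*Proof of Lemma 4:* Applying (2) to $p_v$ gives $\sqrt{r_v}\le\sqrt{g_vx_v}+\sqrt{\tau_v}$. Hence, at every node,

$$zx_v\ge r_v/2-\tau_v . \tag{9}$$

Summing with weights $h(v)$ proves the first claim. Now assume $\ell\ge z/2$. We distinguish three cases.

*Case 1: $b\ge4z$.* The first claim gives $z(\mu-1)\ge b/4-\theta$.

*Case 2: $b<4z$ and $b\le\eta_0\ell$.* Take $\eta_0\le0.01$, and write $d=d(0.9)$. If $\Gamma_v\ge0.9$, then $\omega r_v\le0.02$ by Lemma 1(b). Lemma 1(c) then gives

$$\delta\ge\frac{0.8Mr_v}{\omega r_v+h(v)^2}\ge\frac{Mr_v}{2}.$$

Thus $d\le2\Delta_s$.

Let $\hat f=f/\|f\|$. Since $K\ge0$ entrywise, $f\le h1_A$ and $|A|\le4M$,

$$f^TKf\le M\sum_{v\in A}r_v\Gamma_v\le M(0.9a+4d).$$

By (4), $\hat f^TK\hat f\le0.95a+5d$. Put $E=P-\hat f\hat f^T$ and

$$y=\sum_{v\in A}\|Ee_v\|^2=\sum_{v\in A}x_v-1+2\|Q\hat f\|^2 .$$

For $v\in A$, Lemma 1(b) gives $\|Ke_v\|^2=r_vg_v\le2br_v$. Expanding $a=\sum_{v\in A}e_v^T(Q+E+\hat f\hat f^T)Ke_v$ and using (2), we get

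$$a\le\sqrt{2\theta a}+\sqrt{2yba}+0.95a+5d .$$

Therefore

$$a=O(\theta+d+by). \tag{10}$$

On $A$ we have $h=(1+f)/2$. By (4) and (10),

$$2\Big(\sum_{v\in A}h(v)x_v-1\Big)\ge y-\frac{O(a+q)}{\ell}\ge(1-O(\eta_0))\,y-\frac{O(\theta+d)}{\ell}.$$

Fix $\eta_0$ so that the coefficient of $y$ is at least $1/2$. Using $b/4<z\le2\ell$ and then (10), we obtain

$$z\Big(\sum_{v\in A}h(v)x_v-1\Big)\ge\frac{by}{16}-O(\theta+d)\ge c'a-O(\theta+d)$$

for an absolute $c'>0$. Add (9), weighted by $h(v)$, over $v\notin A$. Since $b\le a+\sum_{v\notin A}h(v)r_v$, this proves (5).

*Case 3: $\eta_0\ell<b<4z$.* Now $\eta_0$ is fixed, so $b$, $\ell$ and $z$ are within constant factors of each other. For $\alpha\in[0,1]$ and a node $v$, let

$$F=\ell^{-1}\big((1+\alpha)r_vp_v+h(v)h/\omega\big).$$

Then $\ell F(v)=\bar r_v+\alpha r_v$ and $\ell^2\mathcal E(F)\le4\bar r_v$. Moreover,

$$\ell^2\|F\|^2=(1+\alpha)^2r_vg_v+2(1+\alpha)\ell r_v\Gamma_v+\ell h(v)^2/\omega .$$

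Lemma 1(c) gives $r_vg_v\le\ell r_v(1-2\Gamma_v)+\delta\bar r_v$. By (2), $x_v\ge2F(v)-\|F\|^2-2\sqrt{\tau_v\mathcal E(F)}$. Combining these,

$$\ell x_v\ge\bar r_v+2\alpha r_v\Gamma_v-\alpha^2r_v-4\delta\bar r_v/\ell-4\sqrt{\tau_v\bar r_v}.$$

With $\rho$ as in Lemma 9, we have $\rho\le\min\{b,\ell\}$ and $B:=\sum_vh(v)\bar r_v=b+\ell-\rho$. Sum the last inequality with weights $h(v)$, take $\alpha=\rho^2/(2b\ell)$, and apply Lemma 9. This gives

$$\ell(\mu-1)\ge(b-\rho)+\frac{\rho^4}{4b\ell^2}-\frac{4\delta B}{\ell}-4\sqrt{\theta B}.$$

If $\rho\le b/2$, the first term is at least $b/2$. Otherwise the second is at least $\eta_0^2b/64$. Since $B=O(b)$ and $B=O(\ell)$, the arithmetic–geometric mean inequality yields $\ell(\mu-1)\ge\eta_0^2b/128-O(\theta+\delta)$. Multiplying by $z/\ell$ proves (5). ■

For the remaining proofs, note that $\pi_v\le h(v)$ on $A$ and $\pi_v\le h$ elsewhere. Hence every sharp leader satisfies

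$$\Gamma_v\le\|\pi_v\|/\|h\|\le h(v)+4\sqrt\eta . \tag{11}$$

*Proof of Lemma 6:* A conductance changes only while both of its endpoints lead, which affects none of $K$, $h$ and $\pi_v$. It therefore suffices to consider adding a leader $x$; removal is the reverse operation. Set $\pi_v=0$ when $v$ is another leader.

The only walks that cease to contribute to $h$ or $\pi_v$ visit $x$ and then end at $s$. So $h$ and $\pi_v$ change by at most $h(x)$ at every node. By (1), $r_v$ is multiplied by

$$1-p_v(x)p_x(v)\ge1-h(x)/h(v).$$

If $h(v)\ge0.4$ at either time, then $h(v)\ge0.39$ throughout. The product of all these factors is then at least $1-3w$. This proves (a).

For (b), mark the values at the other time with tildes. At every node,

$$|h-\tilde h|\le|h-1_A|+|\tilde h-1_{\tilde A}|.$$

Indeed, where the indicators agree this is the triangle inequality, and elsewhere the right side is at least $1-w\ge w$. Sharpness gives $\|h-\tilde h\|=O(\sqrt\eta)\|h\|$. Consequently,

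$$\|\pi_v-\tilde\pi_v\|\le w\sqrt{|A|}+\|(h+\tilde h)1_{V\setminus A}\|\le(w+O(\sqrt\eta))\|h\| .$$

For small $\eta$, it follows that $|\Gamma_v-\tilde\Gamma_v|\le0.1$ and $\tilde M\ge0.9M$. If $\Gamma_v\ge0.7$, then $h(v)\ge0.6$ by (11), so $\tilde r_v\ge r_v/1.1$ by (a). Hence $\tilde M\tilde r_v\ge Mr_v/2$. ■

*Proof of Lemma 7:* Let $v$ attain the priority, so that $\Gamma_v\ge0.7$ and $Mr_v=t$. By (11), $v\in A$. By Lemma 1(c), moving to $v$ decreases $R$. Thus the new position $s'$ differs from $s$. Primes denote values just after the move.

(a) Lemma 1 gives $\ell(1-2\Gamma_{s'})\le g_{s'}\le2b\le2\eta\ell$, so $\Gamma_{s'}\ge0.4$. Put $\beta=1-r_{s'}/\bar r_{s'}$. By Lemma 1(b),

$$1-\beta\le\frac{\omega r_{s'}}{h(s')^2}\le\frac{\eta}{0.16\,h(s')}\le12.5\eta .$$

By (1),

$$h'=(1-\beta)p_{s'}+\beta h/h(s').$$

Evaluating at $s$ gives $h'(s)h(s')=\beta$, so both factors are at least $\beta$. The other leaders receive total disturbance $(1-h(s'))+(1-h'(s))\le25\eta$.

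(b) Since $p_{s'}\le h/h(s')$, we have $\beta h\le h'\le h/\beta$. Tightness gives $\|h-1_A\|\le\sqrt{2\eta}\,\|h\|$. As $1_{A'}$ is a nearest $0$–$1$ vector to $h'$, the moved leader is sharp for small $\eta$.

No move from $s'$ to a follower $u\in A$ improves $R$, so $\Gamma'_u\le1/2$ by Lemma 1(c). For a follower $u\notin A$, (11) gives $\Gamma'_u\le1/(2\beta)+4\sqrt\eta<0.6$. Thus $d'(0.6)=0$. By Lemma 6(b), the leader cannot become misplaced before its disturbance exceeds $w$.

(c) Since $h'\ge0.4$ on $A$, Lemma 6(a) and the hypothesis give

$$\sum_{u\in A}r'_u\le3\xi t .$$

Before the move, $r_u\ge r_vp_v(u)^2$ by (1), and

$$\|p_v1_A\|^2\ge\|\pi_v\|^2-4\eta M\ge0.45M .$$

Hence $\sum_{u\in A}r_u\ge0.45t$. By (1), we also have $r_u\le r'_u+r_{s'}$. Since $|A|\le(1+2\sqrt\eta)^2M$, it follows that $Mr_{s'}\ge t/4$.

It remains to show that $\Gamma_{s'}\ge0.9$. The vector $F=p_{s'}-h'$ vanishes on the new leader set. It is therefore orthogonal to $h'$ in energy, and $\mathcal E(F)\le\mathcal E(p_{s'})=1/r_{s'}$. Thus

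$$\|F1_A\|^2\le\sum_{u\in A}r'_u/r_{s'}\le12\xi M .$$

We have $\|h'-h\|=O(\eta)\|h\|$, and $0\le p_{s'}\le h/\beta$ outside $A$. Therefore $\|p_{s'}-h\|\le(0.04+O(\sqrt\eta))\|h\|$. For small $\eta$,

$$\Gamma_{s'}=h(s')\langle p_{s'},h\rangle/M\ge0.9,$$

and so $d(0.9)\ge Mr_{s'}\ge t/4$. ■
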